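\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Sc{\mathcal{S}}
\def\Xc{\mathcal{X}}
\def\Zc{\mathcal{Z}}
\def\Lf{\mathfrak{L}}
\def\mf{\mathfrak{m}}
\def\eps{\varepsilon}
\def\vp{\varphi}
\def\Tr{\operatorname{Tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionA}{Assumption A}

\begin{document}

\title{Small Price Impact with General Convex Decay}
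\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study utility maximization when price impact is linear and decays according to an arbitrary convex kernel. Preferences are general, and prices are continuous It\^o processes that need not be Markovian. We assume regularity and moment bounds for the frictionless solution, and that ceasing to trade is not ruinous. The leading-order welfare loss and an almost optimal policy are then found along every sequence of kernels for which the cost of slow trading becomes negligible compared with that of optimal risk-averse execution. The policy executes each innovation of the frictionless target as a separate order, on a schedule given by the law of the supremum of a L\'evy process. The loss is an explicit execution cost, integrated against the quadratic variation of the target. For the kernel $\eps t^{-\beta}$, $0<\beta<1$, it scales like $\eps^{1/(1+\beta)}$. For completely monotone kernels, exponential schedules raise it by at most one quarter.
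\end{abstract}

\section{Introduction}

The price concession caused by a trade does not vanish when the trade is completed. It fades slowly, and the data suggest that it does so like a power of the elapsed time \cite{bouchaud.al.04,benzaquen.al.17}. What a large investor pays for the next trade thus depends on the entire trading history.

In optimal execution, such memory is routinely modeled by a decay kernel \cite{gatheral.10,gatheral.al.12,abijaber.neuman.22}. For portfolio choice with general preferences, the benchmark is the small-impact analysis of Moreau, Muhle-Karbe and Soner \cite{mms}, in which impact has no memory. In a Markovian market with one risky asset and trading costs $\lambda\dot\theta_t^2\,dt$, they find the leading-order monetary loss
\begin{equation}\label{eq:mms}
\E_\Q\left[\int_0^T\sqrt{\lambda A_t}\;d\langle\theta^0\rangle_t\right],\qquad A_t=\frac{\sigma_t^2}{2R_t}.
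\end{equation}
Here $\sigma$ is the volatility, and $\theta^0$, $R$, $\Q$ are the optimal strategy, the indirect risk tolerance and the marginal pricing measure of the frictionless problem. They also observe that the optimal policy locally resembles an Almgren--Chriss execution program. Ekren and Muhle-Karbe \cite{ekren.muhlekarbe.19} add exponentially decaying impact, for local mean-variance preferences. Both studies rely on a finite-dimensional state, which power-law decay does not provide.

We show that the link to optimal execution determines the asymptotic solution for general convex kernels. Suppose that, on top of the temporary cost $\lambda\ge0$, a unit purchase shifts the price by $G(t)$ after a lag $t$. Set
\begin{equation}\label{eq:k}
\psi(\omega)=\omega^2\left(\lambda+\int_0^\infty G(t)\cos(\omega t)\,dt\right),\qquad
k(a)=\frac a\pi\int_0^\infty\log\left(1+\frac{\psi(\omega)}a\right)\frac{d\omega}{\omega^2}.
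\end{equation}
The number $k(a)$ turns out to be the minimal cost of executing a unit order when inventory risk is charged at rate $a$. For a single asset and an investor who starts at the target, the leading-order loss is
\begin{equation}\label{eq:loss}
\E_\Q\left[\int_0^T k(A_t)\,d\langle\theta^0\rangle_t\right].
\end{equation}
Theorem~\ref{thm:main} proves this for several assets with a common decay kernel, stochastic liquidity, general utility and a random endowment, with no Markov property. Its hypotheses involve only the frictionless solution and the liquidity process. They are regularity and moment bounds, and the requirement that holding a portfolio near the target until maturity is not ruinous. Nothing is assumed about the frictional value function.

The kernel may also change shape as it becomes small. We only need
\begin{equation}\label{eq:regime-intro}
\lambda+\int_0^TG(t)\,dt=o(k(1)),
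\end{equation}
that is, spreading an order over the whole horizon costs much less than $k(1)$. For a fixed kernel multiplied by $\eps\to0$, this holds exactly when $\lambda>0$ or $G$ is unbounded. In the remaining case, \eqref{eq:loss} is false in general (Proposition~\ref{prop:scaling}).

For $G=0$, \eqref{eq:loss} reduces to \eqref{eq:mms}. For $\lambda=0$ and $G(t)=\eps t^{-\beta}$ with $0<\beta<1$, it applies with
\begin{equation}\label{eq:power}
k(a)=\frac{\big(\eps\,\Gamma(1-\beta)\sin(\pi\beta/2)\big)^{1/(1+\beta)}}{\sin(\pi/(1+\beta))}\;a^{\beta/(1+\beta)}.
\end{equation}
So the square roots in \eqref{eq:mms} are specific to impact without memory. The more slowly impact decays, the more the loss responds to liquidity, and the less it responds to $A_t$. The roles of $\langle\theta^0\rangle$ and $\Q$ are the same for all kernels.

The almost optimal policy (Theorem~\ref{thm:policy}) treats every innovation of the target as a new order, executes it optimally given the current value of $A_t$, and adds up the resulting trades. The schedule has a probabilistic description. The function $\psi$ is the exponent of a symmetric L\'evy process. The fraction of an order completed after time $t$ is the probability that this process, killed at rate $a$, never exceeds the level $t$. The schedule is exponential, as in \cite{mms}, only if $G=0$. Nevertheless, for every completely monotone kernel, exponential schedules of a suitable speed lose at most $5/4$ times the optimum at the leading order (Theorem~\ref{thm:exp}).

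The proofs use convex duality instead of dynamic programming. The difficulty is that costs are not additive over time, so that the problem cannot be cut into short intervals. We cut it along the arrival of information instead. The whole trading path is viewed as a random element of a Hilbert space whose squared norm is the impact cost. Martingale representation in this space splits any strategy into orthogonal responses to the Brownian increments. Testing each response against the marginal cost of the optimal schedule gives a sharp lower bound on the loss.

Section~\ref{sec:model} describes the model and Section~\ref{sec:exec} solves the execution problem. The main results are stated in Section~\ref{sec:main}, discussed in Section~\ref{sec:interp} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} checks the assumptions in concrete markets.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\Ec$ for the stochastic exponential. Functions of $a>0$ are applied to symmetric positive definite matrices through their eigenvalues. Fourier transforms are taken with $e^{-i\omega t}$. For a distribution function $F$, $\hat F$ is the transform of the measure $dF$.

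\section{Model}\label{sec:model}

\subsection{Unaffected Prices}

Fix $T>0$ and a probability space $(\Omega,\Fc_T,\P)$ with the augmented filtration of a multidimensional Brownian motion $W$. Cash earns no interest. The unaffected prices of $d$ risky assets form an It\^o process
\[
dS_t=\mu_t\,dt+\sigma_t\,dW_t,
\]
where $\sigma$ has continuous paths and $\Sigma:=\sigma\sigma^\top$ is invertible.

\subsection{Transient Price Impact}

A \emph{kernel} is a nonzero pair $(\lambda,G)$, where $\lambda\ge0$ and $G:(0,\infty)\to[0,\infty)$ is convex, integrable near zero, and vanishes at infinity. Equivalently,
\[
G(t)=\int_{(0,\infty)}(u-t)^+\,\nu(du)\quad\text{for a measure $\nu$ with}\quad\int(u^2\wedge u)\,\nu(du)<\infty .
\]
Liquidity is described by a continuous adapted process $L$ of invertible $d\times d$ matrices. A \emph{strategy} is a process $\theta=\vartheta+\int_0^\cdot\dot\theta_t\,dt$, where $\vartheta\in\R^d$ is the given initial position and $\dot\theta$ is progressively measurable with $\int_0^T|\dot\theta_t|^2dt<\infty$ a.s. Its \emph{order flow} is $\vp:=\int_0^\cdot L_t\dot\theta_t\,dt$, extended by zero before time $0$ and by $\vp_T$ after time $T$. Trades are filled at the prices
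\[
S_t+L_t^\top\left(\lambda\dot\vp_t+\int_0^tG(t-s)\dot\vp_s\,ds\right).
\]
With holdings valued at $S$, wealth is
\[
X^\theta_t=x+\int_0^t\theta_s\cdot dS_s-\Cc(\vp_{\cdot\wedge t}),\qquad
\Cc(\vp):=\lambda\int|\dot\vp_t|^2dt+\frac12\iint G(|t-s|)\,\dot\vp_t\cdot\dot\vp_s\,ds\,dt.
\]
For $G=0$, this is temporary impact with matrix $\lambda L^\top L$. For constant $L$, it is the factorized cross-impact model of \cite{benzaquen.al.17}. Letting $L$ enter symmetrically keeps costs nonnegative when liquidity varies; compare \cite{wang.udell.26}. Indeed, inserting the representation of $G$ gives
\begin{equation}\label{eq:cost}
\Cc(\vp)=\lambda\int_\R|\dot\vp_t|^2dt+\frac12\int\nu(du)\int_\R|\vp_{t+u}-\vp_t|^2dt .
\end{equation}

We use \eqref{eq:cost} to define $\Cc$ for all locally square-integrable paths. If $\lambda>0$, it is infinite unless the path is locally absolutely continuous on $\R$. Let $\Hc$ be the space of paths, scalar or $\R^d$-valued, that vanish on $(-\infty,0)$ and have finite cost. Write $\Cc(\cdot,\cdot)$ for the bilinear form, and set
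\[
b:=\lambda+\int_0^TG(t)\,dt\;\ge\;\lambda+\frac12\int u(u\wedge T)\,\nu(du).
\]

\begin{lemma}\label{lem:cost}
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\vp$ is absolutely continuous and $\dot\vp$ vanishes outside an interval of length $t$, then $\Cc(\vp)\le(\lambda+\int_0^tG)\int|\dot\vp|^2$.
\item $(\Hc,\Cc)$ is a separable Hilbert space, and restriction to a bounded interval is continuous into $L^2$. If $\nu$ is carried by $(0,T]$, then $\int_0^{2T}|\vp_t|^2dt\le9T^2\,\Cc(\vp)/b$.
\item Taking a moving average, or truncating a scalar path at a nonnegative level, does not increase $\Cc$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Young's inequality, and (iii) is clear from \eqref{eq:cost}. Writing $\vp_s$ as a telescoping sum of increments of length $u$, we find
\[
\int_0^t|\vp_s|^2ds\le\lceil t/u\rceil^2\int_\R|\vp_{s+u}-\vp_s|^2ds.
\]
If $\lambda>0$, we also have $\int_0^t|\vp|^2\le\frac{t^2}2\int|\dot\vp|^2$. These bounds give the continuity of restriction. They also give the inequality in (ii), because there $b=\lambda+\frac12\int u^2\nu(du)$ and $\lceil2T/u\rceil\le3T/u$. Completeness follows from Fatou's lemma. Separability holds because \eqref{eq:cost} embeds $\Hc$ isometrically in a separable $L^2$ space.
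\end{proof}

\subsection{Preferences}

The utility function $U$ is $C^2$ with $U'>0>U''$ on $I=\R$ or $I=(0,\infty)$, and equals $-\infty$ outside $I$. We assume that its risk tolerance $r:=-U'/U''$ satisfies, for some $c\in(0,1)$,
\begin{equation}\label{eq:U}
x_1\in I,\ |x_2-x_1|\le c\,r(x_1)\quad\Longrightarrow\quad x_2\in I,\ \ c\le r(x_2)/r(x_1)\le1/c.
\end{equation}
This holds if absolute risk aversion (on $\R$) or relative risk aversion (on $(0,\infty)$) is bounded and bounded away from zero. It also holds if $I=\R$ and $r$ is Lipschitz.

The investor receives an $\Fc_T$-measurable endowment $H$. Her value is
\[
v:=\sup_\theta\E_\P\big[U(X^\theta_T+H)\big].
\]
The supremum is over the \emph{admissible} strategies, for which $\int\theta\cdot dS$ is a supermartingale under the marginal pricing measure $\Q$ of Assumption A below. This excludes doubling, and includes all strategies whose wealth is bounded from below.

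\begin{remark}
Unlike in \cite{mms}, there is no terminal liquidation penalty. This is one of the alternatives set aside in Section~2.3 of that paper. On the other hand, our liquidity process is exogenous, whereas in \cite{mms} it may depend on the investor's wealth.
\end{remark}

\section{The Execution Problem}\label{sec:exec}

The following deterministic problem replaces the first corrector equation of \cite{mms}. One share is to be bought, $F(t)$ is the amount acquired by time $t$, and the remainder is charged for risk at rate $a>0$:
\[
J_a(F):=a\int_0^\infty(1-F(t))^2dt+\Cc(F),\qquad F\in\Hc.
\]

\subsection{Solution by Fluctuation Theory}

In terms of $\nu$, the symbol in \eqref{eq:k} is $\psi(\omega)=\lambda\omega^2+\int(1-\cos\omega u)\,\nu(du)$. Hence, on an auxiliary probability space, there is an integrable symmetric L\'evy process $Z$ with $\mathbf E\,e^{i\omega Z_t}=e^{-t\psi(\omega)}$. Let $F_a$ be the distribution function of the supremum of $Z$ up to an independent exponential time of rate $a$. We use two classical facts from Wiener--Hopf theory \cite[Section~45]{sato.99}, \cite[Chapter~VI]{bertoin.96}. First,
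\begin{equation}\label{eq:spitzer}
\int_{[0,\infty)} e^{-su}\,dF_a(u)=\exp\left(-\int_0^\infty\frac{e^{-at}}t\,\mathbf E\big[1-e^{-sZ_t^+}\big]dt\right),\qquad\operatorname{Re}s\ge0 .
\end{equation}
Second, the reciprocal of \eqref{eq:spitzer} is a Bernstein function of $s$. It is the normalized exponent of the killed ladder height process.\footnote{If $Z$ is compound Poisson, the same conclusion holds because the supremum is a geometric sum of independent ladder heights.} For $t\ge0$, put
\[
f_a(t):=1-F_a(t),\qquad P_a(t):=a\int_t^\infty f_a(u)\,du .
\]

\begin{proposition}\label{prop:exec}
The schedule $F_a$ is the unique minimizer of $J_a$, and $J_a(F_a)=P_a(0)=k(a)$. If $\vp\in\Hc$ is square integrable or eventually constant, then
\begin{equation}\label{eq:foc}
\Cc(F_a,\vp)=a\int_0^\infty f_a(t)\vp_t\,dt.
\end{equation}
Moreover, $P_a(t)\le b/t$ for $0<t\le T$.
\end{proposition}

\begin{proof}
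\emph{Step 1: compute the value.} We have $\mathbf E Z_t^+=\frac1\pi\int_0^\infty(1-e^{-t\psi(\omega)})\omega^{-2}d\omega$. Differentiating \eqref{eq:spitzer} at $s=0$ and using Frullani's integral shows that $F_a$ has mean $k(a)/a$, that is, $P_a(0)=k(a)$. This is finite because $\int_0^1\psi(\omega)\omega^{-2}d\omega<\infty$ and $\psi$ grows at most quadratically. By \eqref{eq:spitzer} and symmetry,
\begin{equation}\label{eq:WH}
|\hat F_a|^2=\frac a{a+\psi}.
\end{equation}
Apply Plancherel's theorem to \eqref{eq:cost}, and use $\int_\R(1-\cos\omega u)\omega^{-2}d\omega=\pi|u|$:
\[
\Cc(F_a)=\frac1{2\pi}\int_\R\frac{\psi|\hat F_a|^2}{\omega^2}d\omega
=\frac a{2\pi}\int_\R\frac{1-|\hat F_a|^2}{\omega^2}d\omega
=\frac a2\iint|t-s|\,dF_a(t)dF_a(s)=a\int_0^\infty f_aF_a\,dt.
\]
Thus $F_a\in\Hc$ and $J_a(F_a)=a\int_0^\infty f_a=k(a)$.

\emph{Step 2: prove \eqref{eq:foc}.} The Bernstein property gives
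\begin{equation}\label{eq:ladder}
1/\hat F_a(\omega)=1+i\omega\,\hat\mf(\omega)
\end{equation}
for a positive measure $\mf$ on $[0,\infty)$. Its atom at zero is the drift of the Bernstein function, and its density is the tail of the L\'evy measure. Its mass is the mean $k(a)/a$. Extend $f_a$ by zero to negative times, so that $\hat F_a=1-i\omega\hat f_a$. Then \eqref{eq:WH} yields
\[
\psi\hat F_a/a=1/\overline{\hat F_a}-\hat F_a=i\omega\big(\hat f_a-\overline{\hat\mf}\big).
\]
If $\vp\in H^1(\R)$ vanishes on $(-\infty,0]$, then $\hat\vp\in L^1$, and Parseval's identity gives
\[
\Cc(F_a,\vp)=\frac1{2\pi}\int_\R\frac{\psi\hat F_a}{i\omega}\,\overline{\hat\vp}\,d\omega
=a\int_0^\infty f_a(t)\vp_t\,dt-a\int\vp_{-t}\,\mf(dt).
\]
The last integral is zero. Any $\vp\in\Hc\cap L^2$ is the limit, in both norms, of its backward moving averages, which lie in $H^1$. For eventually constant paths, it remains to treat $\vp_t=t^+\wedge1$. Subtracting the ramp $((t-1)^+\wedge n)/n$ leaves an element of $H^1$. The ramp tends to zero boundedly as $n\to\infty$, and its cost is at most $(\lambda+\int_0^nG)/n\to0$. This proves \eqref{eq:foc}.

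\emph{Step 3: conclude.} If $J_a(F)<\infty$, then $F-F_a\in\Hc\cap L^2$, and \eqref{eq:foc} gives
\begin{equation}\label{eq:excess}
J_a(F)=k(a)+a\int_0^\infty(F-F_a)^2dt+\Cc(F-F_a).
\end{equation}
This proves optimality and uniqueness. Finally, take $\vp_t=t^+\wedge T$ in \eqref{eq:foc}. Since $F_a$ is nondecreasing and $\int_\R(F_a(t+u)-F_a(t))dt=u$, we obtain for $t\le T$
\[
tP_a(t)\le\int_0^TP_a=\Cc(F_a,\vp)\le\lambda+\frac12\int u(u\wedge T)\,\nu(du)\le b.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:54}
If $G$ is completely monotone, then the schedule $E_a(t):=1-e^{-2at^+/k(a)}$ satisfies $J_a(E_a)\le\frac54k(a)$. For each $a$ there is an exponential kernel for which every exponential schedule costs at least $\frac54k(a)$.
\end{proposition}

\begin{proof}
Let $E$ be the exponential distribution function with mean $u$. By \eqref{eq:excess}, \eqref{eq:WH} and \eqref{eq:ladder},
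\[
J_a(E)-k(a)=\frac a{2\pi}\int_\R\frac{|\hat E/\hat F_a-1|^2}{\omega^2}d\omega
=\frac a{2\pi}\int_\R\frac{|\hat\mf(\omega)-u|^2}{1+u^2\omega^2}d\omega .
\]
The L\'evy density $\frac12G''(|\cdot|)$ of $Z$ is completely monotone on each half-line. By a theorem of Rogers \cite{rogers.83} (see also \cite[Theorem~1.1]{kwasnicki.19}), the reciprocal of \eqref{eq:spitzer} is then a complete Bernstein function. This means that $\hat\mf$ is a mixture, of total mass $k(a)/a$, of the functions $(1+i\omega s)^{-1}$, $s\ge0$. Each of these takes values on the circle with center $\frac12$ and radius $\frac12$. For $u=k(a)/2a$, it follows that $|\hat\mf-u|\le u$. The excess cost is therefore at most $au/2=k(a)/4$.

For the second claim, take $\lambda=0$ and $G(t)=\frac{16}9ae^{-t}$. Then $1+\psi/a=(1+\frac{25}9\omega^2)/(1+\omega^2)$, so that $k(a)=\frac23a$. For every $u$,
\[
J_a(E)=\frac a2\left(u+\frac{16/9}{1+u}\right)\ge\frac56a.\qedhere
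\]
\end{proof}

\subsection{The Small-Impact Regime}

Set $\ell:=k(1)$. Since $k(a)=\min J_a$, we have
\begin{equation}\label{eq:kbounds}
(a\wedge1)\,\ell\le k(a)\le(a\vee1)\,\ell .
\end{equation}

\begin{definition}
A sequence of kernels is a \emph{small-impact sequence} if $b/\ell\to0$.
\end{definition}

Buying at a constant rate during a time $t\le T$ shows that $\ell\le t+b/t$. If $b>T^2$, this gives $b/\ell\ge T/2$. So along a small-impact sequence we may eventually take $t=\sqrt b$, and hence
\begin{equation}\label{eq:scales}
\ell^2/4\le b=o(\ell),\qquad\ell\to0.
\end{equation}

\section{Main Results}\label{sec:main}

From now on, $\E$ and $\|\cdot\|_p$ denote expectation and $L^p$-norm under the measure $\Q$ introduced in (A1). Let $\Sc$ be the class of progressively measurable processes $\xi$ with $\|\sup_t|\xi_t|\|_p<\infty$ for all $p<\infty$. An It\^o process is \emph{regular} if its drift and diffusion coefficients under $\Q$ belong to $\Sc$.

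\begin{assumptionA}\leavevmode
\begin{enumerate}[label={\rm(A\arabic*)}]
\item (Frictionless optimizer) There is an $S$-integrable process $\theta^0$, with wealth $X^0:=x+\int\theta^0\cdot dS$, such that $\hat X:=X^0_T+H$ lies in $I$ and $U(\hat X),U'(\hat X)\in L^1(\P)$. The price $S$ is a local martingale under
\[
d\Q:=U'(\hat X)\,d\P/y,\qquad y:=\E_\P[U'(\hat X)].
\]
Moreover, $\sigma,\Sigma^{-1}\in\Sc$. We write $dS=\sigma\,dB$, where the $\Q$-Brownian motion $B$ is the Girsanov transform of $W$.

\item (Target) We have $d\theta^0=\mu^\theta dt+\sigma^\theta dB$. The process $\chi_t:=\sqrt{T-t}\,(|\mu^\theta_t|+|\sigma^\theta_t|)$ belongs to $\Sc$, and $\E\chi_t^2\le\mathrm{const}\,(T-t)^\kappa$ for some $\kappa\in(0,1]$.

\item (Risk tolerance) There are a constant $R_0>0$, a regular process $g$ and a process $n\in\Sc$ with $\sigma n=0$ such that
\[
R:=R_0\,\Xc/\Zc,\qquad\Xc:=\Ec\Big(\int g\cdot dS\Big),\qquad\Zc:=\Ec\Big(-\int n\cdot dB\Big)
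\]
satisfy $R_T=r(\hat X)$ and $\Xc^{\pm1},\Zc^{\pm1}\in\Sc$.

\item (Liquidity) $L$ is regular and $L^{-1}\in\Sc$.

\item (Stopping is not ruinous) There is a regular process $\rho>0$, with $1/\rho\in\Sc$ and $\rho_0>|L_0^{-1}|\,|L_0(\theta^0_0-\vartheta)|$, such that
\[
\underline X:=H+\inf_{t\le T}\Big\{X^0_t+\theta^0_t\cdot(S_T-S_t)-\rho_t\big(1+|S_T-S_t|\big)\Big\}
\]
satisfies $(U(\hat X)-U(\underline X))/U'(\hat X)\in L^{p_0}(\Q)$ for some $p_0>1$.
\end{enumerate}
\end{assumptionA}

None of these conditions involves the kernel. Condition (A1) is the usual first-order condition, so that $v^0:=\E_\P[U(\hat X)]$ is the frictionless value. Condition (A2) holds for every regular target, and also allows the exploding gamma of a call option. In (A3), $\Xc$ and $\Zc$ play the role of the normalized sensitivities of the primal and dual optimizers to initial capital \cite{kramkov.sirbu.06}, and $R$ is the indirect risk tolerance of \cite{kallsen.muhlekarbe.17,mms}. Condition (A5) reflects that an investor with price impact cannot shed risk instantly. For utilities on the half-line, this is known to rule out leverage and short sales \cite{guasoni.weber.17,mms}.

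Measured in units of order flow, the target has the martingale and drift parts
\[
Y:=L_0(\theta^0_0-\vartheta)+\int_0^\cdot L\sigma^\theta\,dB,\qquad Y^d:=\int_0^\cdot L\mu^\theta\,dt+\langle L,\theta^0\rangle,
\]
where $\langle L,\theta^0\rangle^i=\sum_j\langle L^{ij},\theta^{0,j}\rangle$. We put $Y_{0-}=0$. Integrals over $[0,t]$ against $Y$ or its quadratic variation $[Y]$ thus include the initial displacement. The local weight of inventory risk is the positive definite matrix
\[
A:=\frac{(L^{-1})^\top\Sigma L^{-1}}{2R}.
\]

\begin{theorem}[Expansion of the Value]\label{thm:main}
Suppose Assumption {\rm A} holds. Along every small-impact sequence of kernels,
\[
v=v^0-yK+o(\ell),\qquad\text{where}\quad K:=\E\left[\int_{[0,T]}\Tr\big(k(A_t)\,d[Y]_t\big)\right].
\]
\end{theorem}

By \eqref{eq:kbounds}, $K$ is exactly of order $\ell$ unless $Y$ vanishes identically.

We now describe the policy. Let $(\Phi_a)_{a>0}$ be the optimal schedules $(F_a)$ or, if $G$ is completely monotone, the exponential schedules $(E_a)$. Put $h:=\sqrt{b\ell}$. For a path $\xi$ that vanishes at negative times, let $\xi^h_t:=h^{-1}\int_{t-h}^t\xi_s\,ds$. The main part of the order flow is the superposition
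\begin{equation}\label{eq:super}
\vp^*_t:=\int_{[0,t]}\Phi^h_{A_s}(t-s)\,dY_s,\qquad\text{with tracking error }e:=\vp^*-Y.
\end{equation}
Tracking errors change the investor's wealth, and with it her target. To account for this and for the changes in liquidity, define $N$, $\Delta^\sharp$ and $\Xi$ by $N_0=0$ and
\[
dN=\Delta^\sharp\cdot dS,\qquad\Delta^\sharp=L^{-1}e+gN,\qquad\Xi=LgN-\int_0^\cdot dL\,\Delta^\sharp .
\]
Then set
\begin{equation}\label{eq:policy}
\vp:=\vp^*+Y^d+\Xi^h,\qquad\theta:=\vartheta+\int_0^\cdot L^{-1}d\vp .
\end{equation}
The policy $\theta^\Phi:=\theta_{\cdot\wedge\tau}$ stops trading shortly before maturity, or earlier if it strays too far:
\[
\tau:=\inf\big\{t:|\theta_t-\theta^0_t|\vee(X^0_t-X^\theta_t)\ge\rho_t\big\}\wedge T_1,\qquad T_1:=T-\ell^\alpha .
\]
Here $\alpha\in(0,1)$ is a constant sufficiently close to one, independent of the kernel.

\begin{theorem}[Almost Optimal Policy]\label{thm:policy}
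In the setting of Theorem~\ref{thm:main}, the policies $\theta^F$ are admissible and attain $v$ up to $o(\ell)$. They are asymptotically unique in the following sense. If $\vp^1,\vp^2$ are the order flows of two sequences of admissible strategies that attain $v$ up to $o(\ell)$, then $\Cc(\vp^1-\vp^2)/\ell\to0$ in probability.
\end{theorem}

\begin{theorem}[Exponential Schedules]\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, suppose that all the functions $G$ are completely monotone. Then the policies $\theta^E$ are admissible, with expected utility at least $v^0-\frac54yK-o(\ell)$.
\end{theorem}

The last result identifies the small-impact regime for two natural scalings.

\begin{proposition}\label{prop:scaling}
Fix a kernel $(\lambda,G)$ and let $\eps\downarrow0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item The kernels $(\eps^2\lambda,\eps G(\cdot/\eps))$ form a small-impact sequence, with execution cost $\eps k$.
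\item The kernels $(\eps\lambda,\eps G)$ form a small-impact sequence if and only if $\lambda>0$ or $G(0+)=\infty$. Otherwise, the expansion of Theorem~\ref{thm:main} fails in some market satisfying Assumption {\rm A}.
\end{enumerate}
\end{proposition}

\section{Interpretation and Application}\label{sec:interp}

\subsection{Connections to Other Portfolio Choice Models}

For $G=0$, we have $k(a)=\sqrt{\lambda a}$ and $F_a(t)=1-e^{-t\sqrt{a/\lambda}}$. With $L=\Lambda^{1/2}$,
\[
L^\top k(A)L=\sqrt{\frac\lambda{2R}}\;\Lambda^{1/2}\big(\Lambda^{-1/2}\Sigma\Lambda^{-1/2}\big)^{1/2}\Lambda^{1/2}.
\]
This is the matrix that governs both the running loss and the cost of the initial displacement in \cite{mms}. Later work on temporary impact treats nonlinear costs, by duality for one asset and exponential utility \cite{caye.al.20}, and by viscosity methods for several assets \cite{bayraktar.al.21}. For quadratic tracking of general targets, see the explicit solution in \cite{bank.al.17} and the convergence rates in \cite{nutz.voss.26}.

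For $G(t)=G_0e^{-\omega_0t}$, the integral in \eqref{eq:k} evaluates to
\[
k(a)=\frac a{\omega_0}\left(\sqrt{\Big(1+\omega_0\sqrt{\lambda/a}\Big)^2+\frac{G_0\omega_0}a}-1\right).
\]
Such kernels are used in \cite{obizhaeva.wang.13,garleanu.pedersen.16}. For them, the scaling in Proposition~\ref{prop:scaling}(i) is the critical regime of Ekren and Muhle-Karbe \cite{ekren.muhlekarbe.19}, who obtain an expansion for Markovian dynamics and local mean-variance preferences through a Riccati equation. If resilience grows faster, the model degenerates to temporary impact; compare \cite{kallsen.muhlekarbe.14}.

For general kernels, the results on portfolio choice known to us concern quadratic objectives. Abi Jaber, Neuman and Tuschmann \cite{abijaber.al.24} solve such a problem in terms of operator resolvents, for matrix-valued kernels and a constant covariance matrix. Smerlak \cite{smerlak.26} solves the stationary problem by Wiener--Hopf factorization of the friction symbol, which is the factorization \eqref{eq:WH}. These results are exact, whereas ours are asymptotic. In exchange, we allow general expected utility with random volatility, risk tolerance and liquidity.

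That a causal quadratic problem can be solved one innovation at a time is a classical idea from Wiener filtering. Matching a stopped candidate strategy with a dual bound is an established approach to small frictions; see \cite{caye.al.20}. The dual variable constructed in Section~\ref{sec:lower} combines the two.

\subsection{Connections to the Optimal Execution Literature}

For risk-neutral execution on a finite horizon, convex kernels are known to produce monotone schedules \cite{alfonsi.al.12,gatheral.al.12}. In our risk-averse problem, monotonicity holds because $F_a$ is a distribution function. The model of Almgren and Chriss \cite{almgren.chriss.01} corresponds to a Brownian motion $Z$. That of Obizhaeva and Wang \cite{obizhaeva.wang.13} corresponds to a compound Poisson process, and the initial block trade is the probability that the killed process never becomes positive. The kernel $t^{-\beta}$ corresponds to a $(1+\beta)$-stable process. Formula \eqref{eq:power} follows from $\int_0^\infty\log(1+\omega^{s})\omega^{-2}d\omega=\pi/\sin(\pi/s)$ for $s>1$.

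If $A$ is constant, the superposition of the schedules $E_a$ solves, before smoothing,
\[
\dot\vp^*_t=2A\,k(A)^{-1}(Y_t-\vp^*_t).
\]
This is a rule of the type found in \cite{mms}, with a different speed. By Theorem~\ref{thm:exp}, using it in place of the optimal superposition adds at most a quarter to the leading-order loss, for any completely monotone kernel.

\subsection{Application to Option Pricing}

The option example in \cite[Section~8.2]{mms} requires a smooth payoff, and calls and puts are left open there. Condition (A2) covers them.

\begin{corollary}\label{cor:call}
Let $dS=\mu\,dt+\sigma\,dW$ be a one-dimensional Bachelier model, with $L=1$, $U(x)=-e^{-\gamma x}$ and $\vartheta=\mu/(\gamma\sigma^2)$. Consider a call with maturity $T$, frictionless price $p^0$ and initial delta $\delta^0$. Along every small-impact sequence, the seller's indifference price is
\[
p^0+k(\gamma\sigma^2/2)\,\delta^0+o(\ell).
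\]
\end{corollary}

The proof is given in Section~\ref{sec:options}.

\section{Proofs of the Main Results}\label{sec:proofs}

We work under Assumption A, far enough along a small-impact sequence. The symbol $\lesssim$ hides constants that do not depend on the kernel, on time or on the strategy. Estimates involving $\|\cdot\|_p$ hold for every finite $p\ge2$, with constants depending on $p$. We use the inequalities of H\"older, Minkowski and Burkholder--Davis--Gundy without comment, the last one also for $\Hc$-valued integrals.

By (A2), $\E\chi_t^p\le(\E\chi_t^2\,\E\chi_t^{2p-2})^{1/2}\lesssim(T-t)^{\kappa/2}$. Therefore
\[
\|\mu^\theta_t\|_p+\|\sigma^\theta_t\|_p\lesssim w(t):=(T-t)^{\kappa'-1/2}.
\]
Here and below, $\kappa'\in(0,\frac12]$ may depend on $p$ and change from line to line. The function $w$ is nondecreasing and square integrable. In particular, $\theta^0\in\Sc$ and $X^0$ is a $\Q$-martingale. Note also that $A^{\pm1}\in\Sc$, and that $L^{-1}$, $1/\rho$ and $1/\Zc$ are regular.

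\subsection{Preliminary Estimates}

For an admissible strategy $\theta$ with order flow $\vp$, write
\[
\Delta:=\theta-\theta^0,\qquad M:=\int_0^\cdot\Delta\cdot dS,\qquad D:=M_T-\Cc(\vp),
\]
so that $X^\theta_T+H=\hat X+D$. Introduce the random convex function
\[
\Psi(u):=u+\frac{U(\hat X)-U(\hat X+u)}{U'(\hat X)}\ge0
\]
and its conjugate $\Psi^*(z):=\sup_u\{zu-\Psi(u)\}$. The monetary loss of $\theta$ is
\begin{equation}\label{eq:L}
\Lf(\theta):=\frac{v^0-\E_\P[U(X^\theta_T+H)]}y=\E\big[\Cc(\vp)-M_T+\Psi(D)\big],
\end{equation}
where $\E M_T\le0$ by admissibility.

\begin{lemma}\label{lem:Psi}
The ratios $2R_T\Psi(u)/u^2$, for $0<|u|\le cR_T$, and $2\Psi^*(z)/(R_Tz^2)$, for $0<|z|\le c^2/3$, are bounded by a deterministic constant. They tend to one a.s.\ as $u,z\to0$.
\end{lemma}

\begin{proof}
We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''(u)=U'(\hat X+u)/(U'(\hat X)\,r(\hat X+u))$. Since $(\log U')'=-1/r$, \eqref{eq:U} gives $c/3\le R_T\Psi''(u)\le3/c$ for $|u|\le cR_T$. Moreover, $R_T\Psi''(u)\to1$ as $u\to0$. For $|z|\le c^2/3$, the supremum defining $\Psi^*(z)$ is attained at a point with $|u|\le3R_T|z|/c\le cR_T$. Both claims follow.
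\end{proof}

The next lemma converts terminal risk into a running cost.

\begin{lemma}\label{lem:R}
Let $u$ be progressively measurable with $\int_0^T\|u_t\|_p^2dt<\infty$ for all $p$. The solution of $dN=(u+gN)\cdot dS$, $N_0=0$, is $N=\Xc\int_0^\cdot\Xc^{-1}u\cdot(dS-\Sigma g\,dt)$. It satisfies
\[
\big\|\sup_t|N_t|\big\|_p^2\lesssim\int_0^T\|u_t\|_{4p}^2dt,\qquad
\E\left[\frac{N_T^2}{R_T}\right]=\E\int_0^T\frac{u_t^\top\Sigma_tu_t}{R_t}\,dt .
\]
\end{lemma}

\begin{proof}
The formula for $N$ is variation of constants, and it implies the bound. By (A3), $R\,d(1/R)=g^\top\Sigma g\,dt-g\cdot dS-n\cdot dB$. As $\sigma n=0$, the drift of $N^2/R$ is
\[
\frac1R\Big(N^2g^\top\Sigma g+(u+gN)^\top\Sigma(u+gN)-2Ng^\top\Sigma(u+gN)\Big)=\frac{u^\top\Sigma u}R .
\]
The moment bounds show that the local martingale part is a martingale.
\end{proof}

Next, we freeze slowly varying coefficients in stochastic convolutions. Put
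\[
\bar f(t):=1\wedge(\ell/t),\qquad m(t):=\bar f(t)+\sqrt\ell\,w(t),
\]
so that $\int_0^\infty\bar f^2=2\ell$ and $\int_0^Tm^2\lesssim\ell$.

\begin{lemma}\label{lem:freeze}
Let $\xi_t=\int_{[0,t]}\Theta_s(t-s)\,dY_s$, where the matrices $\Theta_s(u)$ are jointly measurable and progressive in $s$. Suppose that $|\Theta_s(u)|\le\Upsilon\bar f(u)$ for a fixed random variable $\Upsilon$ with moments of all orders. Then $\|\xi_t\|_p\lesssim m(t)$. For every fixed continuous matrix process $V\in\Sc$,
\[
\E\int_0^T\xi_t^\top V_t\xi_t\,dt=\E\int_{[0,T]}\Tr\left(\int_0^{T-s}\Theta_s(u)^\top V_s\Theta_s(u)\,du\;d[Y]_s\right)+o(\ell).
\]
\end{lemma}

\begin{proof}
We have $\|\xi_t\|_p^2\lesssim\bar f(t)^2+\int_0^t\bar f(t-s)^2w(s)^2ds\lesssim m(t)^2$. Fix $\eta>0$. By the same estimate, the part $\xi'$ of $\xi$ that comes from lags $u>\eta$ satisfies $\int_0^T\|\xi'_t\|_p^2dt\lesssim\int_\eta^\infty\bar f^2\le\ell^2/\eta$. Discarding these lags therefore changes both sides by $o(\ell)$.

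Now replace $V_t$ on the left and $V_s$ on the right by $V_{(t-\eta)^+}$, where $t=s+u$. Each side changes by at most a constant times $\ell\,\|\sup_{|t-s|\le\eta}|V_t-V_s|\|_2$. After this replacement, the two sides agree by the conditional It\^o isometry. It remains to let $\eta\to0$.
\end{proof}

Finally, we extend the notion of order flow to continuous adapted positions:
\begin{equation}\label{eq:flow}
\vp=L\theta-L_0\vartheta-\int_0^\cdot dL\,\theta\qquad\Longrightarrow\qquad\theta=\vartheta+L^{-1}\vp-\int_0^\cdot d(L^{-1})\,\vp .
\end{equation}
To see the implication, apply It\^o's formula to $L^{-1}(L_0\vartheta+\int dL\,\theta)$ and use $d(L^{-1}L)=0$. For a strategy, $\vp$ in \eqref{eq:flow} is its order flow. For $\theta=\theta^0$, it equals $Y+Y^d$.

\subsection{The Lower Bound on the Loss}\label{sec:lower}

\begin{proposition}\label{prop:lower}
We have $\inf_\theta\Lf(\theta)\ge K-o(\ell)$, where the infimum is over all admissible strategies.
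\end{proposition}

\begin{proof}
\emph{Step 1: reduce to a coercive cost.} Replace $\nu$ by its restriction to $(0,T]$. This lowers $\Cc$, and hence $\Lf$. The cost of any distribution function falls by at most $\frac12\int_{(T,\infty)}u\,\nu(du)\le b/T$. By Proposition~\ref{prop:exec}, so does $k(a)$, for every $a$. Thus $\ell$ and $K$ change by $o(\ell)$, and we still have a small-impact sequence. We may therefore assume that $\nu$ is carried by $(0,T]$.

Fix an admissible $\theta$. By \eqref{eq:L}, we may assume that $\E\,\Cc(\vp)<\infty$. Lemma~\ref{lem:cost}(ii) gives $\E[|\vp_T|^2+\int_0^T|\vp_t|^2dt]\lesssim\E\,\Cc(\vp)/b$. Hence, by \eqref{eq:flow},
\begin{equation}\label{eq:apriori}
\Big\||\Delta_T|+\Big(\int_0^T|\Delta_t|^2dt\Big)^{1/2}\Big\|_{3/2}\lesssim1+\sqrt{\E\,\Cc(\vp)/b}.
\end{equation}

\emph{Step 2: construct the marginal cost process.} Fix $T'\in(0,T)$ and $\eta\in(0,c^2/3)$. Until the last step, constants may depend on both. Put $Y':=Y_{\cdot\wedge T'}$, and let $K'$ be defined like $K$ with $Y'$ in place of $Y$. In this proof, let
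\[
\vp^*:=\int_{[0,T]}F_{A_s}(\cdot-s)\,dY'_s\in L^2(\Q;\Hc).
\]
This path is not stopped at time $T$. Define also
\[
q_t:=-2\int_{[0,t]}P_{A_s}(t-s)\,dY'_s,\qquad\tilde\delta_t:=-2\int_{[0,t]}A_sf_{A_s}(t-s)\,dY'_s.
\]
By the stochastic Fubini theorem,
\[
q_0=-2k(A_0)Y_0,\qquad dq=-\tilde\delta\,dt-2k(A)\,dY'.
\]
Markov's inequality and \eqref{eq:kbounds} give $af_a\le(1+a)\bar f$, so Lemma~\ref{lem:freeze} applies to $\tilde\delta$. Since $P_a(u)\le k(a)\wedge(b/u)$ for $u\le T$, and $\int_0^\infty(\ell\wedge(b/u))^2du=2b\ell$,
\begin{equation}\label{eq:q}
\|q_t\|_p\lesssim\ell\wedge(b/t)+\sqrt{b\ell},\qquad\|q_T\|_p\lesssim b .
\end{equation}
Set $\Pi:=L^\top q$ and write $d\Pi=-\delta\,dt+\sigma^\Pi dB$. Then $q,\Pi,\sigma^\Pi\in\Sc$, and
\begin{equation}\label{eq:Pi}
\|\Pi_t\|_p+\|\sigma^\Pi_t\|_p+\|\delta_t-L_t^\top\tilde\delta_t\|_p\lesssim\ell,\qquad\int_0^T\|\delta_t\|_p^2dt\lesssim\ell .
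\end{equation}
None of these processes depends on $\theta$.

\emph{Step 3: show that}
\begin{equation}\label{eq:key}
\E\int_0^Tq_t\cdot d\vp_t=-2\,\E\,\Cc(\vp^*,\vp).
\end{equation}
The order flow is a square-integrable random element of the closed subspace of $\Hc$ formed by the paths that are constant after $T$. As $B$ has the martingale representation property under $\Q$,
\[
\vp=\E\vp+\sum_j\int_0^T\vp^{s,j}\,dB^j_s,
\]
with integrands $\vp^{s,j}$ in that subspace. For each rational $t$, the restriction of $\vp$ to $[0,t]$ is $\Fc_t$-measurable. By Lemma~\ref{lem:cost}(ii), $\vp^{s,j}$ therefore vanishes before time $s$, a.s.\ for almost every $s$.

Let $\varsigma^j_s$ be the coefficient of $dB^j_s$ in $dY'_s$. Shift \eqref{eq:foc} by $s$ and apply it in an orthonormal eigenbasis of $A_s$. This gives
\[
\Cc\big(F_{A_s}(\cdot-s)\varsigma^j_s,\vp^{s,j}\big)=\int_s^TA_sf_{A_s}(t-s)\varsigma^j_s\cdot\vp^{s,j}_t\,dt+P_{A_s}(T-s)\varsigma^j_s\cdot\vp^{s,j}_{T+}.
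\]
The same identity holds at $s=0$ with $(Y_0,\E\vp)$ in place of $(\varsigma^j_s,\vp^{s,j})$. Sum over $j$, integrate over $s$, add the initial term and take expectations. The It\^o isometry, applied on each side, yields
\[
-2\,\E\,\Cc(\vp^*,\vp)=\E\left[\int_0^T\tilde\delta_t\cdot\vp_t\,dt+q_T\cdot\vp_T\right].
\]
Integration by parts turns this into \eqref{eq:key}. The stochastic integral that arises is a martingale, because $\E\int_0^T|\vp_t|^2dt<\infty$ and the diffusion coefficient of $q$ is in $\Sc$.

\emph{Step 4: test the displacement against $\delta$.} Apply It\^o's formula to $\Pi\cdot\Delta$. The stochastic integrals are martingales by \eqref{eq:apriori}. We have $\Pi\cdot\dot\theta=q\cdot\dot\vp$ and $\Pi_0\cdot\Delta_0=2Y_0^\top k(A_0)Y_0$, as well as
\[
\Pi\cdot\mu^\theta dt+\sum_id\langle\Pi^i,\theta^{0,i}\rangle=q\cdot dY^d-2\Tr\big(k(A)\,d\langle Y'\rangle\big).
\]
By \eqref{eq:q} and the Cauchy--Schwarz inequality, $|\E\int_0^Tq\cdot dY^d|\lesssim\sqrt{b\ell}=o(\ell)$. Together with \eqref{eq:key}, this gives
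\begin{equation}\label{eq:test}
\E\int_0^T\delta_t\cdot\Delta_t\,dt=2K'-2\,\E\,\Cc(\vp^*,\vp)-\E[\Pi_T\cdot\Delta_T]+o(\ell).
\end{equation}

\emph{Step 5: construct the dual variable.} Define the martingale
\[
z:=\Zc\int_0^\cdot\Zc^{-1}(\Sigma^{-1}\delta)\cdot dS,\qquad\text{so that}\quad dz=(\Sigma^{-1}\delta)\cdot dS-z\,n\cdot dB .
\]
Then $d\langle z,M\rangle=\delta\cdot\Delta\,dt$ and $\|\sup_t|z_t|\|_p\lesssim\sqrt\ell$. In particular, $\tau':=\inf\{t:|z_t|\ge\eta\}\wedge T$ satisfies $\Q(\tau'<T)=O(\ell^j)$ for every $j$.

Let $N$ be the process of Lemma~\ref{lem:R} for $u=R\Sigma^{-1}\delta$. Its explicit form shows that
\[
z_T=\frac{N_T}{R_T}+\Zc_T\int_0^T\Zc_t^{-1}g_t\cdot\delta_t\,dt .
\]
In the last term, substitute $\delta\,dt=\sigma^\Pi dB-d\Pi$ and integrate by parts. Since $g/\Zc$ is regular, \eqref{eq:Pi} shows that this term is $O(\ell)$ in every $L^p$. The variables $R_Tz_{\tau'}^2/\ell$ are bounded in $L^2$. Hence Lemmas~\ref{lem:Psi} and~\ref{lem:R} and \eqref{eq:Pi} give
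\[
\E\Psi^*(z_{\tau'})=\frac12\E[R_Tz_T^2]+o(\ell)=\frac12\E\int_0^TR\,\delta^\top\Sigma^{-1}\delta\,dt+o(\ell)=\frac14\E\int_0^T\tilde\delta^\top A^{-1}\tilde\delta\,dt+o(\ell).
\]
Now apply Lemma~\ref{lem:freeze} with $V=A^{-1}$. Using $a\int_0^\infty f_a^2=k(a)-\Cc(F_a)$ and the It\^o isometry in $\Hc$, we obtain
\begin{equation}\label{eq:dual}
\E\Psi^*(z_{\tau'})\le K'-\E\,\Cc(\vp^*)+o(\ell).
\end{equation}

\emph{Step 6: conclude.} The process $(1-z_{\cdot\wedge\tau'})M+\langle z,M\rangle_{\cdot\wedge\tau'}$ is a local martingale. Since $M$ is a supermartingale, $M^-$ is of class (D). Localization, Fatou's lemma and \eqref{eq:apriori} therefore give
\[
\E[(1-z_{\tau'})M_T]\le-\E\int_0^{\tau'}\delta_t\cdot\Delta_t\,dt.
\]
Inserting $\Psi(D)\ge z_{\tau'}D-\Psi^*(z_{\tau'})$ into \eqref{eq:L}, we find
\[
\Lf(\theta)\ge(1-\eta)\E\,\Cc(\vp)+\E\int_0^{\tau'}\delta_t\cdot\Delta_t\,dt-\E\Psi^*(z_{\tau'}).
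\]
By \eqref{eq:apriori}, \eqref{eq:q}, the bound on $\Q(\tau'<T)$ and \eqref{eq:scales},
\[
|\E[\Pi_T\cdot\Delta_T]|+\E\int_{\tau'}^T|\delta_t\cdot\Delta_t|\,dt\lesssim b+\sqrt{b\,\E\,\Cc(\vp)}.
\]
The left side is thus at most $\eta\,\E\,\Cc(\vp)+O(b)$, and $b=o(\ell)$. With \eqref{eq:test} and \eqref{eq:dual}, we obtain, uniformly in $\theta$,
\begin{align*}
\Lf(\theta)&\ge K'+\E\big[(1-2\eta)\Cc(\vp)-2\,\Cc(\vp^*,\vp)+\Cc(\vp^*)\big]-o(\ell)\\
&\ge K'-\frac{2\eta}{1-2\eta}\,\E\,\Cc(\vp^*)-o(\ell).
\end{align*}
Finally, $\E\,\Cc(\vp^*)\le K\lesssim\ell$ and $K-K'\lesssim\ell\int_{T'}^Tw^2$, with constants independent of $\eta$ and $T'$. Letting $\eta\downarrow0$ and $T'\uparrow T$ completes the proof.
\end{proof}

\subsection{The Performance of the Policies}

\begin{proposition}\label{prop:upper}
Let $j(a):=J_a(\Phi_a)$. The policy $\theta^\Phi$ is admissible, and
\[
\Lf(\theta^\Phi)\le\E\int_{[0,T]}\Tr\big(j(A_t)\,d[Y]_t\big)+o(\ell).
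\]
\end{proposition}

\begin{proof}
We use the notation of \eqref{eq:super} and \eqref{eq:policy}. The processes $\Delta$ and $M$ refer to the unstopped strategy $\theta$, and $C_t:=\Cc(\vp_{\cdot\wedge t})$. By \eqref{eq:scales}, $\ell^{3/2}\lesssim h=o(\ell)$.

For both families of schedules, $j(a)\le\frac54k(a)$, and the distribution function $\Phi^h_a$ has mean at most $k(a)/a+h/2$. Markov's inequality, Lemma~\ref{lem:cost}(iii) and Jensen's inequality give
\begin{equation}\label{eq:smooth}
1-\Phi^h_a\le(2+1/a)\bar f\ \text{ on }[0,\infty),\qquad J_a(\Phi^h_a)\le j(a)+ah/2 .
\end{equation}
Moreover, $\Phi^h_a(0)=0$ and $\Phi^h_a$ is $1/h$-Lipschitz. By the stochastic Fubini theorem, $\vp^*$ is absolutely continuous with $\vp^*_0=0$ and $\|\dot\vp^*_t\|_p\lesssim1/h$. So $\theta$ is a strategy. Since $|\theta^\Phi|\le\sup_t(|\theta^0_t|+\rho_t)$, the gains of $\theta^\Phi$ form a $\Q$-martingale, and $\theta^\Phi$ is admissible.

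\emph{Step 1: estimate the displacement.} Lemmas~\ref{lem:freeze} and~\ref{lem:R} give
\[
\|e_t\|_p+\|\Delta^\sharp_t\|_p\lesssim m(t),\qquad\|\sup_t|N_t|\|_p\lesssim\sqrt\ell .
\]
Thus $\Xi$ is an It\^o process starting at zero whose coefficients have $L^p$-norms $\lesssim m(t)$. It follows that $\|\Xi_t-\Xi_s\|_p^2\lesssim\int_s^tm^2$ for $0\le s\le t$, and hence
\begin{equation}\label{eq:Xi}
\|\Xi^h_t-\Xi_t\|_p^2\lesssim\ell,\qquad\int_0^T\|\Xi^h_t-\Xi_t\|_p^2dt\lesssim h\ell,\qquad\int_0^T\|\dot\Xi^h_t\|_p^2dt\lesssim\frac\ell h .
\end{equation}
In the sense of \eqref{eq:flow}, the position $\theta^0+\Delta^\sharp$ has order flow $Y+Y^d+e+\Xi=\vp-(\Xi^h-\Xi)$. Therefore
\[
\Delta-\Delta^\sharp=L^{-1}(\Xi^h-\Xi)-\int_0^\cdot d(L^{-1})(\Xi^h-\Xi),
\]
and \eqref{eq:Xi} yields
\begin{equation}\label{eq:Delta}
\|\Delta_t\|_p\lesssim m(t),\qquad\|\sup_t|M_t-N_t|\|_p\lesssim\sqrt{h\ell}.
\end{equation}

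\emph{Step 2: estimate the cost.} For fixed $t$, the stopped path $\vp^*_{\cdot\wedge t}$ is the $\Hc$-valued integral of $\Phi^h_{A_s}((\cdot\wedge t)-s)$ against $dY_s$ over $[0,t]$. Stopping a monotone path amounts to truncating it, which does not increase its cost. For the rest of the order flow, Lemma~\ref{lem:cost}(i) and \eqref{eq:Xi} give
\[
\big\|\Cc\big((Y^d+\Xi^h)_{\cdot\wedge t}\big)\big\|_p\lesssim b(1+\ell/h)\lesssim h .
\]
Consequently,
\begin{equation}\label{eq:C}
\|C_t\|_p\lesssim\ell,\qquad\E C_{T_1}\le\E\int_{[0,T]}\Tr\big(\Cc(\Phi^h_{A_s})\,d[Y]_s\big)+o(\ell),
\end{equation}
where $\Cc(\Phi^h_A)$ denotes the function $a\mapsto\Cc(\Phi^h_a)$ applied to $A$.

\emph{Step 3: show that $\Q(\tau<T_1)$ vanishes faster than every power of $\ell$.} Suppose that a continuous process $\xi$ on $[0,T_1]$ satisfies, for some $\iota>0$ and all $p$,
\[
\|\xi_t\|_p\lesssim\ell^\iota,\qquad\|\xi_t-\xi_s\|_p\lesssim\ell^{-2}|t-s|^{1/2}.
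\]
A weighted geometric mean of these bounds gives $\|\xi_t-\xi_s\|_p\lesssim\ell^{\iota/2}|t-s|^{\iota'}$, with $\iota'>0$ independent of $p$. By Kolmogorov's criterion, $\|\sup_{t\le T_1}|\xi_t|\|_p\lesssim\ell^{\iota/2}$.

We apply this observation to $\sqrt C$ and to
\[
\zeta_t:=\Delta_t+L_t^{-1}\big(1-\Phi^h_{A_0}(t)\big)Y_0,
\]
which is the displacement without the remainder of the initial order. On $[0,T_1]$ we have $w\lesssim\ell^{-\alpha/2}$ and $\|\dot\vp_t\|_p\lesssim\ell^{-2}$. This gives the bound on increments for $\zeta$, and also for $\sqrt C$ because $|\sqrt{C_t}-\sqrt{C_s}|^2\le b\int_s^t|\dot\vp|^2$. The term $\bar f$ in the bound \eqref{eq:Delta} comes only from the remainder of the initial order, so that $\|\zeta_t\|_p\lesssim\sqrt\ell\,w(t)\lesssim\ell^{(1-\alpha)/2}$. Since $1/\rho\in\Sc$, we conclude that
\begin{equation}\label{eq:sup}
\Big\|\sup_{t\le T_1}\frac{|\zeta_t|+C_t+|M_t|}{\rho_t}\Big\|_p\lesssim\ell^{(1-\alpha)/4}.
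\end{equation}
It remains to bound the initial order. For $t\le\sqrt\ell$, use $|1-\Phi^h_{A_0}|\le1$ and the regularity of $L^{-1}/\rho$. For $t\ge\sqrt\ell$, use \eqref{eq:smooth}. This gives
\[
\sup_{t\le T_1}\frac{|\Delta_t-\zeta_t|}{\rho_t}\le\frac{|L_0^{-1}||Y_0|}{\rho_0}+O(\ell^{1/4}),
\]
where the error is measured in any $L^p$. The constant on the right is less than one by (A5). As $X^0-X^\theta=C-M$, the claim follows from Markov's inequality.

\emph{Step 4: estimate the effect of stopping at $T_1$.} Let $D^1$ be the variable $D$ for the strategy $\theta_{\cdot\wedge T_1}$, that is,
\[
D^1=M_T-C_{T_1}+\int_{T_1}^T(\theta_{T_1}-\theta_t)\cdot dS_t .
\]
We have $\theta_{T_1}-\theta_t=\Delta_{T_1}-\Delta_t+\theta^0_{T_1}-\theta^0_t$, and $m\lesssim\sqrt\ell\,w$ on $[T_1,T]$. The squared $L^p$-norm of the integral is therefore at most a constant times
\[
(\ell+\ell^\alpha)\int_{T_1}^Tw^2\lesssim\ell^{\alpha(1+2\kappa')},
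\]
where $\kappa'$ depends on $p$ but not on $\alpha$. Choose $\alpha<1$ such that this exponent exceeds one for $p=8$. Then \eqref{eq:Delta} and \eqref{eq:C} give
\begin{equation}\label{eq:D1}
\|D^1-N_T\|_8=o(\sqrt\ell),\qquad\|D^1\|_p\lesssim\ell^{\alpha/2}.
\end{equation}

\emph{Step 5: compute the loss.} Let $D$ now refer to $\theta^\Phi$. Its gains are a martingale, so $\Lf(\theta^\Phi)=\E C_\tau+\E\Psi(D)$. By Step~3 and \eqref{eq:sup}, $\E C_\tau\le\E C_{T_1}+o(\ell)$. Put
\[
\Omega_0:=\{\tau=T_1,\ |D^1|\le cR_T\}.
\]
By Step~3 and \eqref{eq:D1}, $\Q(\Omega_0^c)$ vanishes faster than every power of $\ell$.

The definition of $\tau$ ensures that $X^\theta_\tau\ge X^0_\tau-\rho_\tau$ and $|\Delta_\tau|\le\rho_\tau$. As there is no trading after $\tau$, it follows that $\hat X+D\ge\underline X$. Hence
\[
\Psi(D)\le|D|+\frac{U(\hat X)-U(\underline X)}{U'(\hat X)}.
\]
The right side is bounded in $L^{p_0}$ by (A5). So the contribution of $\Omega_0^c$ to $\E\Psi(D)$ is $o(\ell)$.

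On $\Omega_0$ we have $D=D^1$, and $(D^1)^2/(\ell R_T)$ is bounded in $L^2$ by \eqref{eq:D1}. Lemmas~\ref{lem:Psi}, \ref{lem:R} and~\ref{lem:freeze} now give, in this order,
\begin{align*}
\E\Psi(D)&\le\E\left[\frac{N_T^2}{2R_T}\right]+o(\ell)=\E\int_0^Te_t^\top A_te_t\,dt+o(\ell)\\
&\le\E\int_{[0,T]}\Tr\left(A_s\int_0^\infty\big(1-\Phi^h_{A_s}(u)\big)^2du\;d[Y]_s\right)+o(\ell).
\end{align*}
Adding \eqref{eq:C} and using \eqref{eq:smooth} completes the proof.
\end{proof}

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:policy} and~\ref{thm:exp}]
For $\Phi=F$ we have $j=k$. Propositions~\ref{prop:lower} and~\ref{prop:upper} then give the expansion of $v$ and the almost optimality of $\theta^F$. For $\Phi=E$, Proposition~\ref{prop:54} gives $j\le\frac54k$, and Theorem~\ref{thm:exp} follows.

For uniqueness, let $\bar X$ be the average of the terminal wealths of the two strategies, including $H$. Both losses are $O(\ell)$. By \eqref{eq:L}, $\bar X\to\hat X$ and $\xi:=\frac14\Cc(\vp^1-\vp^2)\to0$ in probability. The average of the two strategies is admissible, and its terminal wealth is $\bar X+\xi$ by the parallelogram law. Concavity gives $\E_\P U(\bar X)\ge v-o(\ell)$. Hence $\E_\P[U(\bar X+\xi)-U(\bar X)]=o(\ell)$, and the integrand is at least $U'(\bar X+\xi)\,\xi\ge0$. Since $U'(\bar X+\xi)\to U'(\hat X)>0$ in probability, it follows that $\xi/\ell\to0$ in probability.
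\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scaling}]
In (i), the schedule $F(\cdot/\eps)$ costs $\eps J_a(F)$ under the rescaled kernel. Moreover, $b=\eps^2(\lambda+\int_0^{T/\eps}G)=o(\eps)$.

In (ii), $b$ is proportional to $\eps$. By monotone convergence, $\ell/\eps$ increases to $\frac1\pi\int_0^\infty\psi(\omega)\omega^{-2}d\omega$. This limit is infinite if $\lambda>0$, and equals $G(0+)/2$ otherwise. This proves the equivalence.

Suppose that the limit is finite, so that $\ell=O(\eps)$. Take $U(x)=-e^{-x}$, $dS=t\,dt+dW$, $L=1$ and $H=\vartheta=0$. Then $\theta^0_t=t$ and $K=0$, and Assumption A holds by Section~\ref{sec:pc}. By Lemma~\ref{lem:cost}(ii) for the fixed kernel, there are $c_1,c_2>0$ such that, for every strategy and $\eps\le1$,
\[
\Cc(\vp)+\tfrac12\langle M\rangle_T\ge\int_0^T\Big(c_1\eps\,\theta_t^2+\tfrac12(\theta_t-t)^2\Big)dt\ge c_2\eps .
\]
Here $1+\Lf(\theta)=\E e^{\Cc(\vp)-M_T}$. If this is finite, then $e^{-M}$ is a submartingale that dominates $\Ec(-M)$, so that $\E[\Ec(-M)_T]=1$. Hence $1+\Lf(\theta)\ge e^{c_2\eps}$ for every admissible strategy, and the loss is not $o(\ell)$.
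\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section, $L$ is any process satisfying (A4).

\subsection{Portfolio Choice}\label{sec:pc}

\paragraph{Exponential utility}
Let $U(x)=-e^{-\gamma x}$. Suppose that (A1) and (A2) hold and that $\theta^0$ and $\sigma$ are bounded. This includes the factor model of \cite[Section~8.1]{mms}. Condition (A3) holds with $R=1/\gamma$ and $g=n=0$. In (A5), take for $\rho$ a large constant. The ratio in question is at most $e^{\gamma(\hat X-\underline X)}/\gamma$, and
\[
\hat X-\underline X\le\mathrm{const}\,\big(1+\sup_t|X^0_t|+\sup_t|S_t|\big).
\]
Both $X^0$ and $S$ are $\Q$-martingales with bounded volatility, so the right side has all exponential moments. Assumption A therefore holds for every initial position.

\paragraph{Power and logarithmic utility}
Let $U'(x)=x^{-\gamma}$ on $(0,\infty)$ and $H=0$. Assume that prices are positive and that the covariance matrix of returns is bounded and uniformly elliptic. Suppose that (A1) holds, and that the optimal fractions of wealth $\pi^i=\theta^{0,i}S^i/X^0$ are regular processes with $\pi^i\ge c_0$ and $\sum_i\pi^i\le1-c_0$ for some $c_0>0$. This covers the Black--Scholes model with interior Merton fractions. For logarithmic utility, it covers all path-dependent coefficients for which the Merton fractions have these properties.

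Then (A2) holds, and so does (A3) with $R=X^0/\gamma$, $g^i=\pi^i/S^i$ and $n=0$. Choose
\[
\rho=\frac{c_0X^0}{2(1+\sum_iS^i)}.
\]
The frictionless investor holds at least $c_0X^0$ in cash, and $\theta^{0,i}\ge\rho$. Therefore $\underline X\ge\frac{c_0}2\inf_tX^0_t$. Since $(X^0)^{\pm1}\in\Sc$, (A5) holds for all $\vartheta$ in a neighborhood of $\theta^0_0$. The resulting policies never borrow or sell short.

\subsection{Random Endowments}\label{sec:options}

\begin{proof}[Proof of Corollary~\ref{cor:call}]
Let $\bar s$ be the strike, $\mathcal N$ the standard normal distribution function, and $d_t:=(S_t-\bar s)/(\sigma\sqrt{T-t})$. For $H=-(S_T-\bar s)^+$, condition (A1) holds with $\theta^0=\vartheta+\mathcal N(d)$ and the unique martingale measure $\Q$. Here $\mu^\theta=0$ and $\chi_t=\mathcal N'(d_t)$. This process is bounded. Moreover, $\E\chi_t^2\lesssim\sqrt{T-t}$, because the density of $S_t$ is uniformly bounded for $t\ge T/2$. So (A2) holds, and Section~\ref{sec:pc} gives the rest of Assumption A.

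We have $A=\gamma\sigma^2/2$ and $Y=\mathcal N(d)$, so that
\[
\E[Y]_T=\E Y_T^2=\Q(S_T>\bar s)=\delta^0 .
\]
By Theorem~\ref{thm:main} and $y=-\gamma v^0$, price impact lowers the seller's certainty equivalent by $\gamma^{-1}\log(1+\gamma K+o(\ell))=k(A)\delta^0+o(\ell)$. Without the option, holding $\vartheta$ is optimal and nothing is lost. The claim follows.
\end{proof}

Calls and puts in the Black--Scholes model can be treated for utilities of polynomial growth. Take, for example, $U'(x)=(x+\sqrt{1+x^2})^{-\gamma}$ on $\R$, as in \cite{chen.al.11}. Then $r(x)=\sqrt{1+x^2}/\gamma$ is Lipschitz. The market is complete, and for a suitable positive multiple $\xi$ of a power of $S_T$,
\[
\hat X=\frac{\xi-1/\xi}2,\qquad r(\hat X)=\frac{\xi+1/\xi}{2\gamma}.
\]
Thus $R_t=\E[r(\hat X)\mid\Fc_t]$ is a sum of two geometric Brownian motions, and (A3) holds with $n=0$. The target is a regular process plus the delta hedge of the option, and (A2) follows as in the preceding proof. Finally, $\underline X$ and $1/U'(\hat X)$ have moments of all orders for any constant $\rho$. As $U$ grows polynomially, (A5) holds for every initial position.

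\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{abijaber.neuman.22} E.~Abi Jaber and E.~Neuman. Optimal liquidation with signals: the general propagator case. arXiv:2211.00447.

\bibitem{abijaber.al.24} E.~Abi Jaber, E.~Neuman, and S.~Tuschmann. Optimal portfolio choice with cross-impact propagators. arXiv:2403.10273.

\bibitem{alfonsi.al.12} A.~Alfonsi, A.~Schied, and A.~Slynko. Order book resilience, price manipulation, and the positive portfolio problem. \emph{SIAM J. Financial Math.}, 3, 2012.

\bibitem{almgren.chriss.01} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk}, 3, 2001.

\bibitem{bank.al.17} P.~Bank, H.~M. Soner, and M.~Vo{\ss}. Hedging with temporary price impact. \emph{Math. Financ. Econ.}, 11, 2017.

\bibitem{bayraktar.al.21} E.~Bayraktar, T.~Cay\'e, and I.~Ekren. Asymptotics for small nonlinear price impact: a PDE approach to the multidimensional case. \emph{Math. Finance}, 31, 2021.

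\bibitem{benzaquen.al.17} M.~Benzaquen, I.~Mastromatteo, Z.~Eisler, and J.-P. Bouchaud. Dissecting cross-impact on stock markets: an empirical analysis. \emph{J. Stat. Mech.}, 023406, 2017.

\bibitem{bertoin.96} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{bouchaud.al.04} J.-P. Bouchaud, Y.~Gefen, M.~Potters, and M.~Wyart. Fluctuations and response in financial markets: the subtle nature of `random' price changes. \emph{Quant. Finance}, 4, 2004.

\bibitem{caye.al.20} T.~Cay\'e, M.~Herdegen, and J.~Muhle-Karbe. Trading with small nonlinear price impact. \emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem{chen.al.11} A.~Chen, A.~Pelsser, and M.~Vellekoop. Modeling non-monotone risk aversion using SAHARA utility functions. \emph{J. Econom. Theory}, 146, 2011.

\bibitem{ekren.muhlekarbe.19} I.~Ekren and J.~Muhle-Karbe. Portfolio choice with small temporary and transient price impact. \emph{Math. Finance}, 29, 2019.

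\bibitem{garleanu.pedersen.16} N.~G\^arleanu and L.~H. Pedersen. Dynamic portfolio choice with frictions. \emph{J. Econom. Theory}, 165, 2016.

\bibitem{gatheral.10} J.~Gatheral. No-dynamic-arbitrage and market impact. \emph{Quant. Finance}, 10, 2010.

\bibitem{gatheral.al.12} J.~Gatheral, A.~Schied, and A.~Slynko. Transient linear price impact and Fredholm integral equations. \emph{Math. Finance}, 22, 2012.

\bibitem{guasoni.weber.17} P.~Guasoni and M.~Weber. Dynamic trading volume. \emph{Math. Finance}, 27, 2017.

\bibitem{kallsen.muhlekarbe.14} J.~Kallsen and J.~Muhle-Karbe. High-resilience limits of block-shaped order books. arXiv:1409.7269.

\bibitem{kallsen.muhlekarbe.17} J.~Kallsen and J.~Muhle-Karbe. The general structure of optimal investment and consumption with small transaction costs. \emph{Math. Finance}, 27, 2017.

\bibitem{kramkov.sirbu.06} D.~Kramkov and M.~S\^irbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 16, 2006.

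\bibitem{kwasnicki.19} M.~Kwa\'snicki. Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electron. J. Probab.}, 24, 2019.

\bibitem{mms} L.~Moreau, J.~Muhle-Karbe, and H.~M. Soner. Trading with small price impact. \emph{Math. Finance}, 27, 2017. arXiv:1402.5304.

\bibitem{nutz.voss.26} M.~Nutz and M.~Voss. The convergence rate of stochastic tracking with application to optimal execution. arXiv:2608.29468.

\bibitem{obizhaeva.wang.13} A.~A. Obizhaeva and J.~Wang. Optimal trading strategy and supply/demand dynamics. \emph{J. Financial Markets}, 16, 2013.

\bibitem{rogers.83} L.~C.~G. Rogers. Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.}, 47, 1983.

\bibitem{sato.99} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{smerlak.26} M.~Smerlak. Optimal trading filters and the value of predictive signals. arXiv:2610.24558.

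\bibitem{wang.udell.26} V.~Yinjun-Wang and M.~Udell. Convex modeling of price cross-impact over time. arXiv:2609.04712.

\end{thebibliography}

\end{document}
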